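# ONE MODE AT A TIME: AN ELEMENTARY PROOF OF HIERARCHICAL NEURAL COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical neural collapse describes the class means and classifier weights that minimize a squared-error objective built from a tree of labels. The main theorem of *Faithful by Construction* (Anonymous, 2027, Theorem 4) determines these minimizers up to an orthogonal transformation and expresses their decision rule through distances. Its proof uses a convex program over Gram matrices, averaging over a compact group, and a separate uniqueness argument. We give a proof that needs one change of basis and one completed square. In the eigenbasis of the tree's Laplacian, the objective is a sum of independent one-mode losses and nonnegative cross terms, and the cross terms can be made zero at no cost. Existence, uniqueness and the decision metric all follow from the case of equality. The proof covers both regularizers and every feature dimension $d\ge K-1$, where $K$ is the number of classes. It also removes one hypothesis on the targets.

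## 1 INTRODUCTION

When $K$ classes are the leaves of a weighted tree $\mathcal T$, the path length $d_{\mathcal T}(u,v)$ measures the cost of confusing class $u$ with class $v$. Anonymous (2027), hereafter *the source paper*, asks whether training can make a classifier's geometry reproduce these lengths. It studies the question in the unconstrained features model (Mixon et al., 2020) of neural collapse (Papyan et al., 2020). The answer, its Theorem 4, is that training shrinks each eigenvalue of the target matrix by a known threshold, and that the learned head is a nearest-mean rule in a suitable metric, up to per-class offsets.

Earlier work treats the case of plain weight decay. There the objective is a regularized matrix factorization, which has been solved through the nuclear norm (Srebro et al., 2004; Hastie et al., 2015) and by classifying critical points (Udell et al., 2016). Zhou et al. (2022) and Andriopoulos et al. (2024) describe the minimizers for one-hot and general regression targets, respectively. The argument closest to ours is that of Tirer & Bruna (2022) for one-hot targets without a bias. They discard the off-diagonal residuals, bound the remainder by elementary inequalities, and examine when equality holds.

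We borrow that strategy. The observation added here is that it applies to the hierarchical problem once classes are replaced by Laplacian eigenvectors. The target and the regularizer then become diagonal, and the centering constraint just deletes one coordinate. Each remaining coordinate poses a soft-thresholding problem (Donoho & Johnstone, 1994) in factored form, whose scalar version is familiar from the product parametrization of the lasso (Hoff, 2017).

We make two contributions. **First,** we prove the source paper's Theorem 4 from scratch, together with the more general Proposition 8 behind it (§2, §A). **Second,** we show that the target need not be constant on the Laplacian's eigenspaces. So that both theorems in the source paper's main text are covered, we also give a short, self-contained proof of its Theorem 3 (§3, §B).

## 2 A MODE-BY-MODE PERSPECTIVE

### 2.1 Setting

Let $L_{\mathcal T}\in\mathbb R^{K\times K}$ be the Laplacian of $\mathcal T$, Kron-reduced onto the leaves (§B.1). Fix an orthonormal eigenbasis $\phi_1=\mathbb 1/\sqrt K,\phi_2,\dots,\phi_K$, with eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_K$. We call each index $l$ a *mode*. The matrices $M,W\in\mathbb R^{K\times d}$ have the class means $m_k$ and the classifier weights $w_k$ as their rows. For $\lambda_M,\lambda_W>0$, the objective is

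$$
\mathcal J_Y(M,W)=\|MW^\top-Y\|_F^2+\lambda_W\|W\|_F^2+\lambda_M\operatorname{tr}(M^\top SM),\qquad\text{subject to }M^\top\mathbb 1=0. \tag{1}
$$

The target and the regularizer have the form

$$
Y=\sum_{l\ge2}\gamma_l\,\phi_l\phi_l^\top,\qquad S=\sum_{l\ge1}s_l\,\phi_l\phi_l^\top,\qquad \gamma_l\ge0\ \text{ and }\ s_l>0\ \text{ for }l\ge2. \tag{2}
$$

This includes both $S=I$ and $S=L_{\mathcal T}$. We write $[t]_+=\max(t,0)$ and $\|h\|_A^2=h^\top Ah$. For $2\le l\le K$, we set

$$
\kappa_l=\sqrt{\lambda_M\lambda_Ws_l},\qquad a_l=\kappa_l/\lambda_W,\qquad c_l=[\gamma_l-\kappa_l]_+ .
$$

### 2.2 Describing the Minimizers

**Theorem 1.** *Let $Y$ and $S$ be as in equation 2, and let $d\ge K-1$. Then $\mathcal J_Y$ has a minimizer, and any two minimizers are related by $(M,W)\mapsto(MQ,WQ)$ for an orthogonal $Q$. For each minimizer $(M,W)$ there is a symmetric positive-definite $A$ such that*

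*(i) $W=MA$;*

*(ii) $\arg\max_k\langle w_k,h\rangle=\arg\min_k\big(\|h-m_k\|_A^2-\|m_k\|_A^2\big)$ for every $h\in\mathbb R^d$;*

*(iii) $MAM^\top=\sum_{l\ge2}c_l\,\phi_l\phi_l^\top$.*

The proof is in §A.1–§A.3. Theorem 4 of the source paper is the special case in which $d=K-1$, $S\in\{I,L_{\mathcal T}\}$, and $\gamma_l$ is constant on each eigenspace of $L_{\mathcal T}$.

**Why the modes separate.** Mode $l$ owns two vectors, $x_l=M^\top\phi_l$ and $z_l=W^\top\phi_l$. Its own loss is smallest when they are aligned and have prescribed lengths, whatever their common direction. Distinct modes interact only through the squares $\langle x_j,z_l\rangle^2$. With $K-1$ dimensions available, the modes can take mutually orthogonal directions, so all terms are minimized at once.

### 2.3 Comparison with Earlier Proofs

**The Gram-matrix route.** The source paper's proof (its §I, Lemmas 9–16) obtains a minimizer by compactness, eliminates $W$, and proves that the resulting function of $MM^\top$ is convex. It then averages over a product of orthogonal groups, which is where constancy on eigenspaces is used. Averaging shows only that *some* optimal Gram matrix is diagonal, so a further argument has to exclude all others.

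**The nuclear-norm route.** For $S=I$, the shortest earlier argument we know for general targets is that of Hastie et al. (2015, Theorems 1–2). It invokes von Neumann's trace inequality and the formula

$$
\|X\|_*=\min_{X=NW^\top}\tfrac12\big(\|N\|_F^2+\|W\|_F^2\big).
$$

It yields the optimal product and one optimal factorization. For $S=L_{\mathcal T}$, the same formula produces a weighted nuclear norm (Rao et al., 2015), and Theorem 4 of Yu & Schuurmans (2011) supplies a diagonal solution. To reach Theorem 1 this way, one must still prove that the solution is unique and determine when equality holds in the formula.

Our proof works directly with the two factors, so it never has to recover them from a product or a Gram matrix. Table 1 lists what each route needs.

Table 1: Ingredients of three routes to the source paper's Theorem 4.

| Step | Gram matrix | Nuclear norm | This paper |
|---|---|---|---|
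| Reformulate | Ridge solution, push-through identity, matrix convexity | Variational formula for the nuclear norm | Not needed |
| Separate the modes | Haar averaging, Jensen's inequality, invariant operators | Trace inequality or a theorem on unitarily invariant norms | Squares are nonnegative |
| Solve one mode | Calculus | Soft thresholding | Complete a square |
| Find all minimizers | Second derivatives, a trace argument, Gram factorization | Strict convexity, equality case of the variational formula | Read off from the two steps above |

## 3 CONNECTION TO $\mathcal T$-FAITHFUL CLASSIFIERS

In the source paper's terminology, $(M,W,A,b)$ is a *prototype rule* if $A$ is symmetric positive-definite, $W=MA$, and $b_k=-\frac12\|m_k\|_A^2$ for every $k$. The rule is *$\mathcal T$-faithful* if $\|m_u-m_v\|_A^2=d_{\mathcal T}(u,v)$ for all classes $u,v$. Let $J=I-\frac1K\mathbb 1\mathbb 1^\top$, and let $\dagger$ denote the pseudo-inverse.

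**Theorem 2** (Theorem 3 of the source paper)**.**

*(i) A prototype rule is $\mathcal T$-faithful exactly when $JWM^\top J=L_{\mathcal T}^\dagger$.*

*(ii) A matrix $M$ belongs to some $\mathcal T$-faithful prototype rule exactly when $\operatorname{rank}(JM)\ge K-1$.*

We prove this in §B. That proof condenses the original one and claims no new idea. Its ingredients are the correspondence between squared distances and Gram matrices (Young & Householder, 1938) and the resistance formula for distances in a tree (Klein & Randić, 1993).

Together, Theorems 1(iii) and 2(i) show that a minimizer's squared $A$-distances equal the tree distances exactly when $c_l=\nu_l^{-1}$ for all $l\ge2$. This means $\gamma_l=\nu_l^{-1}+\kappa_l$, which recovers the source paper's decision-faithful targets.

## 4 DISCUSSION AND CONCLUSIONS

Hierarchical neural collapse under squared error comes down to an inequality for two vectors, applied once per mode. Repeated eigenvalues, vanishing targets and modes exactly at the threshold need no separate treatment. The tree serves only to supply the basis and the numbers $s_l$.

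**Limitations.** The proof needs a common eigenbasis for $Y$ and $S$, and enough dimensions to keep the modes orthogonal. The source theorem assumes both. We do not treat $d<K-1$, which the nuclear-norm route does cover when $S=I$.

## REFERENCES

George Andriopoulos, Zixuan Dong, Li Guo, Zifan Zhao, and Keith Ross. The prevalence of neural collapse in neural multivariate regression. In *NeurIPS*, 2024. arXiv:2409.04180.

Anonymous. Faithful by construction: Hierarchy-aware decision rules for better mistakes. Under review at *ICLR*, 2027.

David L. Donoho and Iain M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

Florian Dörfler and Francesco Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1):150–163, 2013.

Trevor Hastie, Rahul Mazumder, Jason D. Lee, and Reza Zadeh. Matrix completion and low-rank SVD via fast alternating least squares. *Journal of Machine Learning Research*, 16:3367–3402, 2015. Theorem numbers follow arXiv:1410.2596.

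Peter D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis*, 115:186–198, 2017.

D. J. Klein and M. Randić. Resistance distance. *Journal of Mathematical Chemistry*, 12(1):81–95, 1993.

Dustin G. Mixon, Hans Parshall, and Jianzong Pi. Neural collapse with unconstrained features, 2020. arXiv:2011.11619.

Vardan Papyan, X. Y. Han, and David L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences*, 117(40):24652–24663, 2020.

Nikhil Rao, Hsiang-Fu Yu, Pradeep Ravikumar, and Inderjit S. Dhillon. Collaborative filtering with graph information: Consistency and scalable methods. In *NeurIPS*, 2015.

Nathan Srebro, Jason D. M. Rennie, and Tommi S. Jaakkola. Maximum-margin matrix factorization. In *NeurIPS*, 2004.

Tom Tirer and Joan Bruna. Extended unconstrained features model for exploring deep neural collapse. In *ICML*, 2022. arXiv:2202.08087.

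Madeleine Udell, Corinne Horn, Reza Zadeh, and Stephen Boyd. Generalized low rank models. *Foundations and Trends in Machine Learning*, 9(1):1–118, 2016. arXiv:1410.0342.

Gale Young and A. S. Householder. Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3:19–22, 1938.

Yao-Liang Yu and Dale Schuurmans. Rank/norm regularization with closed-form solutions: Application to subspace clustering. In *UAI*, 2011. arXiv:1202.3772.

Jinxin Zhou, Xiao Li, Tianyu Ding, Chong You, Qing Qu, and Zhihui Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features, 2022. arXiv:2203.01238.

## A PROOF OF THEOREM 1

We minimize the loss of one mode (§A.1), add up the modes to find all minimizers (§A.2), and read off the theorem (§A.3). The notation is that of §2.1.

### A.1 A Single Mode

For $l\ge2$ and $x,z\in\mathbb R^d$, define

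$$
f_l(x,z)=\big(\langle x,z\rangle-\gamma_l\big)^2+\lambda_W\|z\|^2+\lambda_Ms_l\|x\|^2 .
$$

**Lemma 3.** *We have $f_l(x,z)\ge\gamma_l^2-c_l^2$, with equality if and only if $z=a_lx$ and $\langle x,z\rangle=c_l$.*

*Proof.* Put $p=\langle x,z\rangle$. If $p<0$, the first term of $f_l$ already exceeds $\gamma_l^2$. So let $p\ge0$. Since $\lambda_Wa_l^2=\lambda_Ms_l$ and $\lambda_Wa_l=\kappa_l$,

$$
f_l(x,z)=\gamma_l^2+\lambda_W\|z-a_lx\|^2+\big(p^2-2(\gamma_l-\kappa_l)\,p\big).
$$

On $p\ge0$, the parabola in parentheses has minimum $-c_l^2$, attained only at $p=c_l$. □

### A.2 The Set of Minimizers

**Proposition 4.** *Under the hypotheses of Theorem 1, the minimizers of $\mathcal J_Y$ are exactly the pairs*

$$
M=\sum_{l=2}^K\sqrt{c_l/a_l}\;\phi_lr_l^\top,\qquad W=\sum_{l=2}^K\sqrt{a_lc_l}\;\phi_lr_l^\top, \tag{3}
$$

*where $r_2,\dots,r_{d+1}$ is any orthonormal basis of $\mathbb R^d$.*

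*Proof.* Write $M=\sum_l\phi_lx_l^\top$ and $W=\sum_l\phi_lz_l^\top$ with $x_l,z_l\in\mathbb R^d$. The constraint $M^\top\mathbb 1=0$ says that $x_1=0$. In the basis $(\phi_l)$, the matrix $MW^\top$ has entries $\langle x_j,z_l\rangle$, while $Y$ and $S$ are diagonal. Hence

$$
\mathcal J_Y(M,W)=\sum_{l\ge2}f_l(x_l,z_l)+\sum_{j\ne l}\langle x_j,z_l\rangle^2+\lambda_W\|z_1\|^2 . \tag{4}
$$

By Lemma 3, this is at least $\sum_{l\ge2}(\gamma_l^2-c_l^2)$, with equality if and only if

$$
z_1=0,\qquad z_l=a_lx_l,\qquad\langle x_j,z_l\rangle=c_l\,\delta_{jl}\qquad(2\le j,l\le K). \tag{5}
$$

Given the second condition, the third says that $x_2,\dots,x_K$ are pairwise orthogonal with $\|x_l\|^2=c_l/a_l$. Such vectors exist because $d\ge K-1$, so the lower bound is the minimum. They are exactly the families $x_l=\sqrt{c_l/a_l}\,r_l$ with $(r_l)$ an orthonormal basis: normalize the nonzero $x_l$ and complete them to a basis. This gives equation 3. □

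### A.3 Uniqueness, the Metric, and Parts (i)–(iii)

Proposition 4 gives existence. It also gives uniqueness up to a common orthogonal $Q$, since any two orthonormal bases differ by an orthogonal map.

Given a minimizer as in equation 3, define $A$ by $Ar_l=a_lr_l$ for $l\le K$ and $Ar_l=r_l$ for $l>K$. This matrix is symmetric positive-definite, because every $a_l$ is positive.

**Part (i).** Multiplying $M$ on the right by $A$ scales its $l$-th term in equation 3 by $a_l$, which gives $W$.

**Part (ii).** By (i), $w_k=Am_k$. Therefore $\|h-m_k\|_A^2-\|m_k\|_A^2=\|h\|_A^2-2\langle w_k,h\rangle$, and $\|h\|_A^2$ is the same for all $k$.

**Part (iii).** By (i) and equation 3, $MAM^\top=WM^\top=\sum_{l\ge2}c_l\,\phi_l\phi_l^\top$.

This proves Theorem 1. □

### A.4 Extension to Signed Targets

Proposition 8 of the source paper lists the minimizers when $Y=\sum_{l\ge1}\gamma_l\phi_l\phi_l^\top$ may have negative eigenvalues and $\gamma_1\neq0$. It is not needed for Theorem 1, but it also follows from equation 4.

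Since $x_1=0$, a nonzero $\gamma_1$ only adds the constant $\gamma_1^2$. For $l\ge2$, replacing $(\gamma_l,z_l)$ by $(-\gamma_l,-z_l)$ leaves equation 4 unchanged. Proposition 4, applied to the values $|\gamma_l|$, therefore shows that the minimizers are exactly the pairs $M=\sum_{l=2}^K\sigma_l\phi_lr_l^\top$ and $W=\sum_{l=2}^K\theta_l\phi_lr_l^\top$, where $\sigma_l\ge0$ and

$$
\sigma_l^2=\frac{[\,|\gamma_l|-\kappa_l\,]_+}{a_l}=\left[\,|\gamma_l|\sqrt{\frac{\lambda_W}{\lambda_Ms_l}}-\lambda_W\right]_+,\qquad
\theta_l=\operatorname{sign}(\gamma_l)\,a_l\sigma_l=\frac{\gamma_l\sigma_l}{\sigma_l^2+\lambda_W}.
$$

The last equality is trivial when $\sigma_l=0$, and otherwise follows from $\sigma_l^2+\lambda_W=|\gamma_l|/a_l$. These are the source paper's factorizations $U\Sigma R$ and $U\Theta R$, where $U$ has columns $\phi_l$ and $R$ has rows $r_l^\top$.

## B PROOF OF THEOREM 2

### B.1 The Laplacian & Tree Distances

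Let $\omega_{ij}>0$ be the edge weights of $\mathcal T$. The Laplacian acts on functions $\psi$ on the vertices by $(L\psi)(i)=\sum_{j\sim i}(\psi(i)-\psi(j))/\omega_{ij}$. Splitting the vertices into leaves $\mathcal L$ and internal nodes $\mathcal I$, its Kron reduction (Dörfler & Bullo, 2013) is the Schur complement

$$
L_{\mathcal T}=L_{\mathcal{LL}}-L_{\mathcal{LI}}L_{\mathcal{II}}^{-1}L_{\mathcal{IL}} .
$$

Thus $g^\top L_{\mathcal T}g$ is the minimum of $\sum_{\text{edges }ij}(\psi(i)-\psi(j))^2/\omega_{ij}$ over all $\psi$ that equal $g$ on the leaves. Since $\mathcal T$ is connected, $L_{\mathcal T}$ is positive semi-definite with kernel $\operatorname{span}\{\mathbb 1\}$. The same then holds for $L_{\mathcal T}^\dagger$.

**Lemma 5.** *For leaves $u,v$ and $y=e_u-e_v$, we have $y^\top L_{\mathcal T}^\dagger y=d_{\mathcal T}(u,v)$.*

*Proof.* Let $\psi(i)$ be the distance from $v$ to the vertex of the $u$–$v$ path nearest to $i$. Then $\psi$ has slope one along that path and is constant across every other edge, so $L\psi=e_u-e_v$. Eliminating the internal nodes from this system gives $L_{\mathcal T}g=y$, where $g=\psi|_{\mathcal L}$. Hence $y^\top L_{\mathcal T}^\dagger y=g^\top L_{\mathcal T}g=g^\top y=d_{\mathcal T}(u,v)$. □

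### B.2 Proof of Theorem 2(i)

The matrix $B=JWM^\top J-L_{\mathcal T}^\dagger=JMAM^\top J-L_{\mathcal T}^\dagger$ is symmetric and satisfies $JBJ=B$. By Lemma 5,

$$
B_{uu}+B_{vv}-2B_{uv}=\|m_u-m_v\|_A^2-d_{\mathcal T}(u,v).
$$

So $B=0$ implies faithfulness. Conversely, faithfulness gives $2B=\beta\mathbb 1^\top+\mathbb 1\beta^\top$, where $\beta$ is the diagonal of $B$. Since $J\mathbb 1=0$, it follows that $B=JBJ=0$. □

### B.3 Proof of Theorem 2(ii)

For a faithful rule, part (i) gives $(JM)A(JM)^\top=L_{\mathcal T}^\dagger$, which has rank $K-1$. Hence $\operatorname{rank}(JM)\ge K-1$.

Conversely, this rank condition makes $M^\top$ injective on $\mathbb 1^\perp$. The formula

$$
(M^\top y,\,M^\top y')\mapsto y^\top L_{\mathcal T}^\dagger y',\qquad y,y'\in\mathbb 1^\perp,
$$

therefore defines an inner product on a subspace of $\mathbb R^d$. Extend it to an inner product on $\mathbb R^d$, with matrix $A$, and set $W=MA$ and $b_k=-\frac12\|m_k\|_A^2$. Taking $y=y'=e_u-e_v$ and applying Lemma 5 shows that this prototype rule is $\mathcal T$-faithful. □
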